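# Learning Categories by Greedy Merging: A Guarantee under Representative Experience, and a Lasting Bias without It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fryer and Jackson derive a bias against minorities from the assumption that people categorize optimally. Since that problem is NP-hard, they sketch a rule that a person could follow: when there are too many categories, merge the two whose union adds the least variation. They ask how well it does. We answer this question for independent experiences that are representative of the population, up to a bounded factor and bounded total drift. For every population on $m$ binary attributes, with probability $1-\delta$ and at all dates at once, the rule with $n$ categories comes within a factor $O((\log\log mn)^3)$ of the best categorization with $(1-\varepsilon)n$ categories. The constant depends only on $\varepsilon$, $\delta$ and the degree of representativeness. For real attributes with finite variance, in any dimension, the factor is $O((\log\log T)^3)$ through date $T$. Neither the spare categories nor representativeness can be dropped. In some populations, a long early period without minority contact leaves the whole minority in one category forever, although four categories would describe everyone almost perfectly.

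"Old-fogyism begins at a younger age than we think." James (1899)

# 1 Introduction

Fryer and Jackson (2004) model a decision maker who files her experiences in a limited number of categories and predicts from category averages. If she minimizes variation within categories, rare types tend to be lumped together, so that discrimination can arise without animus. But the minimization is NP-hard, and it presumes access to all past experiences, which is what a person who relies on categories lacks.

Fryer and Jackson recognize the computational difficulty. At the end of their Section 4 they propose opening categories until there are too many, and then repeatedly merging the cheapest pair. They leave its performance open, and suggest that its dependence on history may itself be a source of discrimination. Both questions matter for the theory. If no simple procedure comes close to the optimum, optimality is a doubtful description of behavior. If history matters, the case for early integration needs a model of learning.

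This paper addresses both questions. Our decision maker meets objects one at a time, remembers only an average and a count for each category, and never undoes a merger. She does not know the population or the horizon, and has no parameter to tune.

Our main result concerns independent and representative experiences. With $n$ categories she then comes, with any prescribed probability below one, within a factor $O((\log\log mn)^3)$ of the best categorization with $(1-\varepsilon)n$ categories. This holds for every population on $m$ binary attributes and for her whole life. The population need not have well-separated clusters, and its types may be arbitrarily rare. We then show what can go wrong. Without spare categories the loss can be of order $\log n$. After a segregated childhood it can be unbounded and permanent, and can fall entirely on the minority.

The rule is a sequential version of the method of Ward (1963), and is close to that of Guedalia, London and Werman (1999). Ackerman and Dasgupta (2014) describe it, and prove recovery results for other sequential rules on well-separated data. One of these concerns the rule of MacQueen (1967) with extra clusters and random order. Großwendt, Röglin and Schmidt (2019) analyze the batch version of Ward's method. They obtain constant factors on the line and under separation, and a lower bound exponential in the dimension in general. Constant factors are also known for specially designed streaming algorithms.[1] To our knowledge, ours is the first guarantee for the sequential Ward rule that is doubly logarithmic, or even logarithmic, on arbitrary populations.[2]

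[1] Building on Meyerson (2001) and Charikar, O'Callaghan and Panigrahy (2003), Lang (2017) obtains a constant factor against $k$ clusters on randomly ordered data. His randomized algorithm stores a large constant multiple of $k$ points. Fotakis (2006) treats the $k$-median problem with $O(k)$ clusters and irrevocable mergers. These factors are smaller than ours. The rule studied here is deterministic, and its memory may exceed $k$ prototypes by an arbitrarily small fixed fraction.

[2] Order effects are familiar from psychological models of category learning, such as Anderson (1991) and Love, Medin and Gureckis (2004). Mohlin (2014) studies categorizations that are optimal for prediction.

# 2 Three Examples

**Example 1** *Waiting Times Measure Frequencies*

There are two categories and three types. Two equally common types differ in one attribute. A third has a small share $p$ and differs from them in a large number $w$ of attributes. Pooling the common types costs about $1/4$ per head in squared error, while pooling the rare type with one of them costs about $pw$. So the rare type deserves a category roughly when $pw>1/4$.

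Suppose it first appears at date $t$. Merging the common types then costs about $t/4$, and absorbing the newcomer costs about $w$. The rule gives it a category roughly when $w/t>1/4$. Since $t$ is typically of order $1/p$, this is approximately the right test, and the decision maker applies it without estimating $p$.

**Example 2** *A Segregated Childhood*

An employer has five categories. A worker is described by group membership (coded five times, as it is salient), skill (high or low with equal chance), and a quirk found in one percent of workers. These are independent.

Suppose she sees each of the four majority types five times before meeting any minority worker. The first minority worker takes the fifth category. Adding any later minority worker to it costs less than $2$, while every other merger costs at least $5/2$. So she never distinguishes minority workers by skill. If they come to make up half of her contacts, her variation per head tends to about $0.13$. Four categories based on group and skill would give less than $0.01$.

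**Example 3** *Seeing Everything at Once Need Not Help*

People live in $2^d$ towns and have $d$ binary traits, and all combinations are equally likely. Trait $i$ is coded $d+i$ times, and each town is marked by $2d$ attributes of its own. Sorting by traits uses $2^d$ categories and costs at most $2d$ per head.

Now start with one category per type and merge greedily down to $2^{d+1}$ categories. This erases the traits one at a time and keeps the towns apart, at a cost of at least $d(d-1)/4$ per head (see the proof of Proposition 1). The loss is a factor of order $d$. By Theorem 1 below, a decision maker with $2^{d+1}$ categories who meets these people at random loses only a factor $O((\log d)^3)$, with any prescribed probability below one.

# 3 A Model of Sequential Categorization

**Populations**

A population is a distribution $P$ on $\mathbb R^m$ with finite second moment. The leading case is $\{0,1\}^m$. The least variation per head attainable with $k$ categories is

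$$V_k(P)=\inf_{z_1,\dots,z_k}\int\min_j|x-z_j|^2\,dP(x).$$

**Categories and Prototypes**

A category $G$ is a collection of past objects, and its prototype $\mu_G$ is their average. Its variation is the sum of their squared distances from $\mu_G$. Merging $G$ and $H$ raises total variation by

$$\frac{|G||H|}{|G|+|H|}|\mu_G-\mu_H|^2=\min_z\left(|G||\mu_G-z|^2+|H||\mu_H-z|^2\right).\tag{1}$$

With binary attributes, the city-block variation of Fryer and Jackson is exactly twice ours, by their Lemma 3, and (1) is the criterion in their Theorem 1.

**The Greedy Rule**

Objects $X_1,X_2,\dots$ arrive one at a time. Each is placed in a new category. If there are now $n+1$ categories, a pair minimizing (1) is merged. Ties are broken by any rule that depends only on the objects seen so far.

Let $\Phi_t$ be the total variation at the end of date $t$. Let $D_t(x)$ be the distance from $x$ to the nearest prototype at that time.

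**Histories**

The objects are independent, and $X_t$ has distribution $P_t$. The history is *$\Gamma$-representative* of $P$ if there are numbers $\gamma_t\ge0$ with $\sum_t\gamma_t\le\Gamma$ such that, as measures,

$$e^{-\Gamma}P\le P_t\le e^{\Gamma}P\qquad\text{and}\qquad P_{t+1}\le e^{\gamma_t}P_t\qquad\text{for all }t.$$

Random sampling from $P$ is the case $\Gamma=0$. For another case, suppose that a minority with share $p\le1/2$ makes up only a share $p_0\in(0,p]$ of contacts during childhood, and $p$ afterwards. Then one can take $\Gamma=\log(p/p_0)$, however long childhood lasts.

# 4 A Learning Theorem

**Theorem 1** *For every $\varepsilon,\delta\in(0,1)$ and $\Gamma\ge0$ there is a constant $K$ with the following property. Let $1\le k\le(1-\varepsilon)n$, and apply the greedy rule with $n$ categories to a history that is $\Gamma$-representative of $P$.*

*(a) If $P$ is a population on $\{0,1\}^m$, then with probability at least $1-\delta$,*

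$$\frac{\Phi_t}{t}\le K\big(\log\log(mn+16)\big)^3\,V_k(P)\qquad\text{for all }t\ge1.$$

*(b) If $P$ is a population on $\mathbb R^m$ and $T\ge1$, then with probability at least $1-\delta$,*

$$\frac{\Phi_t}{t}\le K\big(\log\log(T+16)\big)^3\,V_k(P)\qquad\text{for all }t\le T.$$

**Proof.** See the Appendix. ■

Example 1 suggests why a single decision should be about right. The difficulty is that prototypes keep moving after that decision. A type that was well served can lose its prototype, and small losses could accumulate each time the sample doubles. The proof has three parts.

- The spare categories ensure that some merger is always cheap. This caps the cost of a new object, at a level that grows with the date.
- An accounting identity bounds the growth of average variation, *plus* the movement of the prototypes, by the amount by which the categories fit recent objects better than new ones.
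- Such overfitting matters only for objects whose costs are near the cap. Because the cap keeps rising, a type can stay near it only if prototypes move away from the type. Overfitting is therefore bounded by a small multiple of the movement, plus terms that we control directly, and the movement cancels.

The iterated logarithm has a simple source. "Near the cap" means within a power of a logarithm, and the cap grows by such a factor in $O(\log\log mn)$ doublings of the date.

The theorem is false with $\varepsilon=0$, even under random sampling.

**Proposition 1** *For all large $d$ and $n=4^d$, there is a population $P$ on at most $n^{10}$ binary attributes, with $V_n(P)>0$, such that under random sampling the greedy rule with $n$ categories satisfies*

$$\lim_{t\to\infty}\frac{\Phi_t}{t}\ge\frac{\log_2n}{16}\,V_n(P)$$

*with probability tending to one as $d\to\infty$.*

**Proof.** See the Appendix. ■

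# 5 Learning and Minority Groups

Suppose that the decision maker predicts the attributes of a new object by the nearest prototype. Her *error* on a group is the mean of $D_t(X)^2$ when $X$ is drawn from that group according to $P$.

**Corollary 1** *In the setting of Theorem 1(a), with probability at least $1-\delta$, the limit superior of the error on every group is at most*

$$\frac{e^\Gamma K}{p}\big(\log\log(mn+16)\big)^3\,V_k(P),$$

*where $p>0$ is the share of the group.*

**Proof.** See the Appendix. ■

The factor $1/p$ leaves room for the bias that Fryer and Jackson identify, since even an optimal categorization may neglect a small group. The next result isolates a second bias, which is due to history alone.

**Theorem 2** *Let $n\ge5$, $p\in(0,\frac12]$, $\pi\in(0,\frac12)$ and $b=\lceil\log_2n\rceil$. There is a population on $m=3b+4$ binary attributes, with a minority of share $p$ and with $V_4(P)\le b\pi$. Apart from the attributes that mark membership, the minority and the majority have the same distribution. One of these shared attributes, skill, has variance at least $3/16$.*

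*Let objects be drawn independently, with minority share $p_0$ through date $T_0$ and share $p$ afterwards.*

*(i) If $p_0=0$, the following holds with probability tending to one as $T_0\to\infty$. From the first minority arrival onward, each majority type has its own category, all minority objects share one category, and the error on the minority is at least $3/16$.*

*(ii) If $0<p_0\le p$, then for every $T_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the limit superior of the error on the minority is at most $K'(\log\log(mn+16))^3\,b\pi$. Here $K'$ depends only on $p$, $p_0$ and $\delta$.*

**Proof.** See the Appendix. ■

As $\pi\to0$, the bound in (ii) vanishes and the bound in (i) does not. In (i) the decision maker has spent her categories on minor distinctions within the majority. Each is supported by so many memories that no single new encounter justifies giving it up. The construction works for every $n\ge5$, and even when the neglected group makes up half of her adult contacts.

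# 6 Some Further Remarks

**Early Contact**

Fryer and Jackson recommend integration early in life, on the ground that children's categories are still flexible. In Theorem 2 the loss of flexibility is a consequence of the model: the rule is the same at every age, and only the counts change. Theorem 1 adds that early contact need not be proportional. Any fixed degree of underrepresentation changes only the constant, for any length of childhood.

**What Remains Open**

We do not know whether the doubly logarithmic factor can be replaced by a constant. Our $K$ is exponential in $1/(\varepsilon\delta)$, so the theorem describes how performance scales and gives no useful number for small $n$. It also compares levels of variation only. It does not say that the learned categories resemble the optimal ones.

## References

[1] Ackerman, M., and Dasgupta, S. 2014. "Incremental Clustering: The Case for Extra Clusters." *Advances in Neural Information Processing Systems*, 27.

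[2] Anderson, J.R. 1991. "The Adaptive Nature of Human Categorization." *Psychological Review*, 98, 409-429.

[3] Charikar, M., O'Callaghan, L., and Panigrahy, R. 2003. "Better Streaming Algorithms for Clustering Problems." *Proceedings of STOC*, 30-39.

[4] Fefferman, C., Mitter, S., and Narayanan, H. 2016. "Testing the Manifold Hypothesis." *Journal of the American Mathematical Society*, 29, 983-1049.

[5] Fotakis, D. 2006. "Incremental Algorithms for Facility Location and k-Median." *Theoretical Computer Science*, 361, 275-313.

[6] Fryer, R.G., and Jackson, M.O. 2004. "A Categorical Model of Cognition and Biased Decision-Making." Manuscript, November 12. A later version appeared in *The B.E. Journal of Theoretical Economics*, 8(1), 2008, Article 6.

[7] Großwendt, A., Röglin, H., and Schmidt, M. 2019. "Analysis of Ward's Method." *Proceedings of SODA*. arXiv:1907.05094.

[8] Guedalia, I.D., London, M., and Werman, M. 1999. "An On-Line Agglomerative Clustering Method for Nonstationary Data." *Neural Computation*, 11, 521-540.

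[9] Hájek, J., and Rényi, A. 1955. "Generalization of an Inequality of Kolmogorov." *Acta Mathematica Academiae Scientiarum Hungaricae*, 6, 281-283.

[10] James, W. 1899. *Talks to Teachers on Psychology*. New York: Holt.

[11] Lang, H. 2017. "Online Facility Location on Semi-Random Streams." arXiv:1711.09384.

[12] Love, B.C., Medin, D.L., and Gureckis, T.M. 2004. "SUSTAIN: A Network Model of Category Learning." *Psychological Review*, 111, 309-332.

[13] MacQueen, J. 1967. "Some Methods for Classification and Analysis of Multivariate Observations." *Proceedings of the Fifth Berkeley Symposium*, 1, 281-297.

[14] Meyerson, A. 2001. "Online Facility Location." *Proceedings of FOCS*, 426-431.

[15] Mohlin, E. 2014. "Optimal Categorization." *Journal of Economic Theory*, 152, 356-381.

[16] Novikoff, A.B.J. 1962. "On Convergence Proofs on Perceptrons." *Symposium on the Mathematical Theory of Automata*, 12, 615-622.

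[17] Vapnik, V.N., and Chervonenkis, A.Ya. 1971. "On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities." *Theory of Probability and Its Applications*, 16, 264-280.

[18] Ward, J.H. 1963. "Hierarchical Grouping to Optimize an Objective Function." *Journal of the American Statistical Association*, 58, 236-244.

# 7 Appendix: Proofs

We prove the two parts of Theorem 1 together, using five lemmas. In case (b), all dates and sums are restricted to $t\le T$. We write $Pf=\int f\,dP$. The letter $C$ denotes a constant that depends only on $\Gamma$ and may change from line to line.

**The Benchmark**

As long as at most $n$ distinct points have arrived, a costless merger is available whenever one is needed, and so $\Phi_t=0$. This settles the case $V_k(P)=0$, in which $P$ has at most $k$ support points.

Otherwise, choose at most $k$ points $o_j$. Let $o(x)$ be the one nearest to $x$, and put

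$$r(x)=|x-o(x)|,\qquad V=Pr^2,\qquad O_j=\{x:o(x)=o_j\},\qquad p_j=P(O_j).$$

We can arrange that $0<V\le4V_k(P)$ and that every $p_j>0$. In case (a) we can also take $o_j\in\{0,1\}^m$, because rounding a point to the nearest vertex at most doubles its distance from any vertex. Put $\ell=n-k\ge\varepsilon n$.

**Levels and Caps**

An integer $Q$ and numbers $\alpha_0\in(0,\frac1{10})$ and $K_0\ge1$ will be chosen at the end, depending only on $\varepsilon,\delta,\Gamma$. Let $L=\log(mn+16)$ in case (a) and $L=\log(T+16)$ in case (b). Put

$$\alpha=\alpha_0/L,\qquad h=\lceil7\log_2(1/\alpha)\rceil,\qquad A_q=2^qK_0h^3V.$$

For $1\le q\le Q$, let $\sigma_q$ be the first date with $\Phi_t>A_qt$, or $\infty$ if there is none. Since $h$ is at most $\log L$ times a constant depending on $\alpha_0$, it suffices to show that $\mathbb P(\sigma_Q<\infty)\le\delta$.

Let $q(t)$ be the least $q\ge1$ with $t<\sigma_q$, and let $q(t)=Q$ for $t\ge\sigma_Q$. Define

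$$\lambda_t=\frac{8A_{q(t)}}{\ell},\qquad\Lambda_t=t\lambda_t,\qquad\bar\lambda=\frac{8A_Q}{\ell},\qquad\bar\Lambda_t=t\bar\lambda,$$

$$d_t(x)=\min\{D_t(x),\sqrt{\Lambda_t}\},\qquad f_t=d_t^2,\qquad c_t=\Phi_t-\Phi_{t-1}\ge0.$$

Set $\Phi_0=\Lambda_0=0$ and $d_0=0$. The sequence $\lambda_t$ is nondecreasing and is known at date $t$. The function $d_t$ is 1-Lipschitz.

For any $a>0$, the dates with $a<\Lambda_t\le2a$ lie in an interval $[t_0,2t_0)$, so the sum of $1/t$ over them is at most one. Also, $\sum_{t:\Lambda_t\le z}\lambda_t\le z$. Hence, for $z\ge0$ and integers $i\ge0$,

$$\sum_t\frac{\min\{z,\Lambda_t\}}{t}\mathbf 1\{\Lambda_t\le2^iz\}\le(i+1)z,\qquad\sum_t\frac{\min\{z,\Lambda_t\}^2}{t\Lambda_t}\le3z.\tag{2}$$

The same statements hold for $\bar\Lambda_t$.

Let $\mathcal E$ be the event that $\sum_{s\le t}r(X_s)^2\le A_0t$ for all $t$.

**Lemma 1** *We have $\mathbb P(\mathcal E^c)\le C/K_0$. On $\mathcal E$, $c_{t+1}\le f_t(X_{t+1})$ for $1\le t<\sigma_Q$.*

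**Proof of Lemma 1:** The probability that $r(X_s)^2>A_0s$ for some $s$ is at most $e^\Gamma V/A_0$. Let $R_s=r(X_s)^2\mathbf 1\{r(X_s)^2\le A_0s\}$. We may assume that $e^\Gamma V\le A_0/2$, since otherwise the first claim is trivial. Then $\mathbb ER_s\le A_0/2$.

The Hájek–Rényi (1955) inequality says that, for independent variables $R_s$, the probability that $|\sum_{s\le t}(R_s-\mathbb ER_s)|\ge at$ for some $t$ is at most $a^{-2}\sum_s\mathrm{Var}(R_s)/s^2$. Since $\sum_{s\ge x}s^{-2}\le2/x$, this sum is at most $2e^\Gamma A_0V$. Taking $a=A_0/2$ gives $\mathbb P(\mathcal E^c)\le9e^\Gamma V/A_0\le C/K_0$.

For the second claim, if $t<n$ then $c_{t+1}=0$. Otherwise there are $n$ categories at date $t$. Adding $X_{t+1}$ to the nearest one costs at most $D_t(X_{t+1})^2$. It remains to find a merger that costs at most $\Lambda_t$.

Put $a_G=|G|\,r(\mu_G)^2$. By the triangle inequality,

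$$\sum_Ga_G\le2\sum_{s\le t}r(X_s)^2+2\Phi_t\le4A_{q(t)}t.$$

So each of the $k+1$ smallest values of $a_G$ is at most $4A_{q(t)}t/\ell=\Lambda_t/2$. Two of these categories have the same nearest point $o_j$. Taking $z=o_j$ in (1) shows that merging them costs at most $\Lambda_t$. ∎

**Accounting**

Write $t'=\lfloor t/2\rfloor$ and $W_t=\{t'+1,\dots,t\}$, with $W_0$ empty. Let $\hat P_t$ be the empirical distribution of $(X_s)_{s\in W_t}$, and let $\bar P_t$ be the average of $(P_s)_{s\in W_t}$.

For $s\le t$, let $\mu_t(s)$ be the prototype of the category that contains object $s$ at date $t$. Put $e_{s,t}=|X_s-\mu_t(s)|^2-f_t(X_s)$, which is nonnegative. Define

$$\Delta_t=\sum_{s\le t'}|\mu_t(s)-\mu_{t'}(s)|^2,\qquad M_t=\sum_{s\in W_t}e_{s,t},\qquad E_N=\sum_{1\le t<N}\frac{\Delta_t+M_t}{t(t+1)}.$$

Thus $\Delta_t$ measures the movement of prototypes, and $M_t$ measures the excess cost of recent objects in the categories where they are filed.

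**Lemma 2** *On $\mathcal E$, if $N=\sigma_q<\infty$, then*

$$\frac{A_q}{6}+2E_N\le\sum_{t<N}\frac{f_t(X_{t+1})-\hat P_tf_t}{t+1}.$$

**Proof of Lemma 2:** Each category of date $t'$ lies inside a category of date $t$, and prototypes are averages. So $\sum_{s\le t'}|X_s-\mu_t(s)|^2=\Phi_{t'}+\Delta_t$, and therefore

$$\Phi_t-\Phi_{t'}=\Delta_t+M_t+|W_t|\,\hat P_tf_t.$$

Divide by $t(t+1)$ and sum over $t<N$. The increment $c_s$ appears on the left when $s\le t\le2s-1$. Its total coefficient is

$$\frac1s-\frac1{\min\{2s,N\}}=\frac1{2s}-\Big(\frac1N-\frac1{2s}\Big)_+.$$

As $|W_t|\ge t/2$, we obtain

$$\sum_{s\le N}c_s\Big(\frac1N-\frac1{2s}\Big)_++E_N\le\sum_{s\le N}\frac{c_s}{2s}-\sum_{t<N}\frac{\hat P_tf_t}{2(t+1)}.$$

The first sum is at least $(\Phi_N-\Phi_{\lfloor3N/4\rfloor})/(3N)$, which is at least $A_q/12$ by the definition of $\sigma_q$. Now use $c_1=0$ and Lemma 1. ∎

**Persistent Costs Require Movement**

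As in Meyerson (2001), we use the objects near the center of each benchmark cell. Let $\rho_j^2$ be twice the mean of $r^2$ on $O_j$ under $P$, so that $\sum_jp_j\rho_j^2=2V$. The *core* of $O_j$ is $\{x\in O_j:r(x)\le\rho_j\}$. It has $P$-measure at least $p_j/2$.

Call $(j,t)$ *thin* if fewer than $e^{-\Gamma}p_jt/24$ of the objects with dates in $W_{t'}$ lie in this core. Put

$$\zeta_{j,t}=\frac{|\hat P_t(O_j)-\bar P_t(O_j)|}{p_j},\qquad\xi_t=\sum_jp_j\Big(\min\{\zeta_{j,t},\zeta_{j,t}^3\}+\mathbf 1\{(j,t)\text{ is thin}\}\Big).$$

For $t\ge2$ we have $|W_{t'}|\ge t/6$. So by Chernoff's bound, $(j,t)$ is thin with probability at most $e^{-p_jt/C}$. Also, $\mathbb E\zeta_{j,t}\le C$.

A sum of independent indicators with mean $u$ has fourth central moment at most $u+3u^2$. This gives $\mathbb E\zeta_{j,t}^3\le C(p_jt)^{-3/2}$ when $p_jt\ge1$. Each $j$ therefore contributes at most $C$ to $\mathbb E\sum_t\xi_t$, and

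$$\mathbb E\sum_t\xi_t\le Ck.\tag{3}$$

For a date $N$, put $B_N=E_N+\sum_{t<N}\lambda_t\xi_t$, and

$$Y_i=\sum_{t<N}\sum_j\frac{p_jf_t(o_j)}{t}\mathbf 1\{f_t(o_j)\ge2^{-i}\Lambda_t\},\qquad Y_*=\sum_{t<N}\sum_j\frac{p_jf_t(o_j)^{3/2}}{t\,\Lambda_t^{1/2}}.$$

**Lemma 3** *For every $N$ and every integer $i\ge1$, $Y_i\le C(i^2B_N+i^3V)$. Moreover, $Y_*\le C(B_N+V)$.*

**Proof of Lemma 3:** Let $\kappa_{j,t}=(d_t(o_j)-d_{t'}(o_j)-2\rho_j)_+$, with $\kappa_{j,0}=0$. If $s\in W_{t'}$ and $X_s$ is in the core of $O_j$, then

$$\begin{aligned}d_t(o_j)&\le\rho_j+|X_s-\mu_{t'}(s)|+|\mu_{t'}(s)-\mu_t(s)|\\&\le d_{t'}(o_j)+2\rho_j+\sqrt{e_{s,t'}}+|\mu_{t'}(s)-\mu_t(s)|.\end{aligned}$$

So $\kappa_{j,t}^2\le2e_{s,t'}+2|\mu_{t'}(s)-\mu_t(s)|^2$. If $(j,t)$ is not thin, average this over all such $s$. If it is thin, use $\kappa_{j,t}^2\le\Lambda_t$. Since the cores are disjoint,

$$\sum_jp_j\kappa_{j,t}^2\le\frac Ct(M_{t'}+\Delta_t)+\Lambda_t\xi_t.$$

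Dividing by $t$ and summing gives

$$\sum_{t<N}\sum_j\frac{p_j\kappa_{j,t}^2}{t}\le CB_N.\tag{4}$$

Now let $b=i+2$ and $t_a=\lfloor t/2^a\rfloor$. Suppose that $f_t(o_j)\ge2^{-i}\Lambda_t$. Then $f_{t_b}(o_j)\le\Lambda_{t_b}\le2^{-b}\Lambda_t\le f_t(o_j)/4$. Telescoping along $t_0,\dots,t_b$ gives

$$d_t(o_j)\le4b\rho_j+2\sum_{a<b}\kappa_{j,t_a}.$$

Hence either $f_t(o_j)\le64b^2\rho_j^2$ or $f_t(o_j)\le16b\sum_{a<b}\kappa_{j,t_a}^2$.

Terms of the first kind contribute at most $Cb^3V$ to $Y_i$, by (2) with $z=64b^2\rho_j^2$. For the second kind, fix $a$ and $u\ge1$. The sum of $1/t$ over the dates with $t_a=u$ is at most $1/u$. So by (4), these terms contribute at most $Cb^2B_N$.

Finally, grouping terms by the size of $f_t(o_j)/\Lambda_t\in[0,1]$ gives $Y_*\le\sum_{i\ge1}2^{-(i-1)/2}Y_i$. ∎

**Overfitting**

The next lemma combines the symmetrization of Vapnik and Chervonenkis (1971) with the perceptron argument of Novikoff (1962). For related dimension-free bounds, see Fefferman, Mitter and Narayanan (2016).

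Let $(X'_s)$ be an independent copy of the history. Let $\bar N_t$ be the expected number of distinct points in $\mathcal Y=\{X_s,X'_s:s\in W_t\}$. Write $D_{\mathcal C}(x)$ for the distance from $x$ to a set $\mathcal C$.

**Lemma 4** *For each $t$ and $a\in(0,\frac1{10}]$ there is a random variable $Z\ge0$, with $\mathbb EZ\le Cna^{-3}\log(3\bar N_t)$, such that*

$$\bar P_t\big(D_{\mathcal C}^2>(1+a)v\big)\le(1+a)\,\hat P_t\big(D_{\mathcal C}^2>v\big)+Z/t$$

*for all $v>0$ and all nonempty sets $\mathcal C$ of at most $n$ points.*

**Proof of Lemma 4:** Let $\mathcal U$ be the family of sets

$$\{y\in\mathcal Y:\ |y-y_0|^2\le u_1,\ \ |y-y_0|^2-2\langle y-y_0,w\rangle\le u_2\}.$$

Here $y_0\in\mathcal Y$, the numbers $u_1,u_2$ are real, and $w$ is a sum of at most $64/a^2$ vectors $\pm\frac a{16}(y-y_0)$ with $y\in\mathcal Y$. Given $y_0$ and $w$, there are at most $(|\mathcal Y|+1)^2$ such sets. Hence $\log|\mathcal U|\le Ca^{-2}\log(3|\mathcal Y|)$.

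We claim that for every point $z$ and every $v>0$, some $U\in\mathcal U$ satisfies

$$\{y\in\mathcal Y:|y-z|^2\le v\}\subseteq U\subseteq\{y\in\mathcal Y:|y-z|^2\le(1+a)v\}.$$

If the left set is empty, take $U=\emptyset$. Otherwise choose $y_0$ in it, and move the origin to $y_0$. Then $|z|^2\le v$, and the left set is contained in $\mathcal Y'=\{y\in\mathcal Y:|y|^2\le4v\}$.

Start from $w=0$. While some $y\in\mathcal Y'$ has $|\langle y,z-w\rangle|>av/4$, add $\pm\frac a{16}y$ to $w$, with the sign of that inner product. Each step lowers $|z-w|^2$ by at least $a^2v/32-a^2v/64$, so there are at most $64/a^2$ steps. At the end, $|y|^2-2\langle y,w\rangle+|z|^2$ is within $av/2$ of $|y-z|^2$ on $\mathcal Y'$. The points of $\mathcal Y'$ where it is at most $(1+a/2)v$ form the required set.

Let $\mathcal S$ consist of the empty set and the complements in $\mathcal Y$ of unions of $n$ members of $\mathcal U$. For any $\mathcal C$ and $v$, some $S\in\mathcal S$ lies between $\{D_{\mathcal C}^2>(1+a)v\}$ and $\{D_{\mathcal C}^2>v\}$ on $\mathcal Y$. Put

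$$Z^*=\max_{S\in\mathcal S}\sum_{s\in W_t}\big(\mathbf 1_S(X'_s)-(1+a)\mathbf 1_S(X_s)\big).$$

Averaging over the copy shows that $Z=2\,\mathbb E[Z^*\mid(X_s)]$ satisfies the stated inequality.

To bound its mean, swap $X_s$ and $X'_s$ with probability $1/2$, independently across $s$. This preserves both the joint distribution and $\mathcal S$. For fixed $S$, each summand is now $0$, or $-a$, or equally likely to be $1$ or $-(1+a)$. We have

$$\tfrac12\big(e^{a/2}+e^{-a(1+a)/2}\big)=e^{-a^2/4}\cosh\big(\tfrac a2+\tfrac{a^2}4\big)\le1.$$

So the mean of $e^{aZ^*/2}$ over the swaps is at most $|\mathcal S|$. By Jensen's inequality, $\mathbb EZ^*\le(2/a)\,\mathbb E\log|\mathcal S|\le Cna^{-3}\log(3\bar N_t)$. ∎

We apply Lemma 4 with an accuracy that depends on the date. In case (b) let $\alpha_t=\alpha$. In case (a) let

$$\alpha_t=0\ \text{ if }\bar\Lambda_t\le1,\qquad\alpha_t=\min\{\alpha,(m/\bar\Lambda_t)^{1/5}\}\ \text{ otherwise.}$$

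Let $Z_t$ be given by Lemma 4 with $a=\alpha_t$, and let $Z_t=0$ if $\alpha_t=0$. Put

$$\theta_t=\alpha_t^5\bar\Lambda_t,\qquad\bar\gamma_t=\sum_{s\in W_t}\gamma_s,\qquad\nu_t=\min\{r^2,\bar\Lambda_t\}\,\mathbf 1\{r^2\ge2^{-h}\bar\Lambda_t\}.$$

We need the bounds

$$\sum_t\frac{\alpha_t+\bar\gamma_t}{t}\le C,\qquad\sum_t\frac{\alpha_t^2\log(3\bar N_t)}{t}\le C\alpha_0.\tag{5}$$

First, $\sum_t\bar\gamma_t/t\le\sum_s\gamma_s\sum_{t=s}^{2s-1}1/t\le\Gamma$. In case (b), the rest follows from $\bar N_t\le2T$.

In case (a), every vertex other than the $o_j$ has $r^2\ge1$. So $\bar N_t\le k+2e^\Gamma tV\le Cn\bar\Lambda_t$ when $\bar\Lambda_t>1$. Let $i_0=\log_2(m/\alpha^5)$. On the dates with $2^i<\bar\Lambda_t\le2^{i+1}$, where $i\ge0$, the sum of $1/t$ is at most one and $\alpha_t\le\alpha\min\{1,2^{(i_0-i)/5}\}$. Hence $\sum_t\alpha_t/t\le C\alpha i_0$, and the second sum in (5) is at most $C\alpha^2i_0(i_0+\log n)$. Since

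$$\alpha(i_0+\log n)\le C\alpha\big(L+\log(1/\alpha)\big)\le C\sqrt{\alpha_0},$$

this proves (5).

**Lemma 5** *For every $t$ and $\beta\in(0,1]$,*

$$\begin{aligned}P_{t+1}f_t-\hat P_tf_t\le C\Big[&(\alpha_t+\bar\gamma_t)\hat P_tf_t+\frac{\theta_tZ_t}{t}+\sum_jp_j\zeta_{j,t}f_t(o_j)\\&+\beta\sum_jp_jf_t(o_j)\mathbf 1\{f_t(o_j)\ge2^{-h}\Lambda_t\}+\frac{(\bar P_t+\hat P_t)\nu_t}{\beta}\Big].\end{aligned}$$

**Proof of Lemma 5:** Write $f_t=\min\{f_t,\theta_t\}+g$, where $g=(f_t-\theta_t)_+$. The first part equals $\int_0^{\min\{\theta_t,\Lambda_t\}}\mathbf 1\{D_t^2>v\}\,dv$. Integrating Lemma 4 gives

$$\bar P_t\min\{f_t,\theta_t\}\le(1+\alpha_t)^2\hat P_t\min\{f_t,\theta_t\}+\theta_tZ_t/t.\tag{6}$$

This is trivial if $\alpha_t=0$.

For the second part, take any $x$ (a vertex in case (a)) and write $o=o(x)$. We claim that

$$|g(x)-g(o)|\le3\alpha_tf_t(x)+\frac{3\nu_t(x)}{\beta}+\beta f_t(o)\mathbf 1\{f_t(o)\ge2^{-h}\Lambda_t\}.\tag{7}$$

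Let $a=\max\{d_t(x),d_t(o)\}$ and $u=|d_t(x)-d_t(o)|$, so that $u^2\le\min\{r(x)^2,\Lambda_t\}$. The left side of (7) is at most $|f_t(x)-f_t(o)|\le2au$, and it vanishes unless $a^2>\theta_t$. If $u\le\alpha_ta$, then $d_t(x)\ge0.9a$, and so $2au\le3\alpha_tf_t(x)$.

Suppose then that $u>\alpha_ta$ and $a^2>\theta_t$. There are three possibilities.

- If $\alpha_t=\alpha$, then $r(x)^2>\alpha^7\bar\Lambda_t\ge2^{-h}\bar\Lambda_t$.
- If $\alpha_t=0$, we are in case (a) and $r(x)>0$, so $r(x)^2\ge1\ge\bar\Lambda_t$.
- If $0<\alpha_t<\alpha$, we are in case (a) and $\theta_t=m\ge a^2$, a contradiction.

Thus $\nu=\nu_t(x)$ is at least $\max\{u^2,2^{-h}\Lambda_t\}$, and $|f_t(x)-f_t(o)|\le\nu+2\sqrt\nu\,d_t(o)$. If $f_t(o)\le\nu$, this is at most $3\nu$. Otherwise the indicator in (7) equals one, and the bound is at most $\nu+\nu/\beta+\beta f_t(o)$. This proves (7).

Next,

$$(\bar P_t-\hat P_t)g\le\sum_jp_j\zeta_{j,t}f_t(o_j)+(\bar P_t+\hat P_t)\,\big|g-g(o(\cdot))\big|.$$

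Insert (7), use $(\bar P_t+\hat P_t)(O_j)\le p_j(2e^\Gamma+\zeta_{j,t})$, and add (6). The term $3\alpha_t\bar P_tf_t$ that results equals $3\alpha_t\hat P_tf_t+3\alpha_t(\bar P_t-\hat P_t)f_t$. Its last part can be moved to the left side, since $3\alpha_t\le0.3$. This gives the stated bound for $(\bar P_t-\hat P_t)f_t$.

Finally, $P_{t+1}\le e^{\bar\gamma_t}\bar P_t$ and $\bar\gamma_t\le\Gamma$. Therefore

$$P_{t+1}f_t-\hat P_tf_t\le e^{\bar\gamma_t}(\bar P_t-\hat P_t)f_t+e^\Gamma\bar\gamma_t\hat P_tf_t,$$

and the lemma follows. ∎

**Proof of Theorem 1:** Put

$$J_t=\frac{f_t(X_{t+1})-P_{t+1}f_t}{(t+1)\lambda_t},\qquad I_t=\frac{P_{t+1}f_t^2}{\Lambda_t^2}.$$

Given the history through date $t$, the variable $J_t$ has mean zero and variance at most $I_t$. Also $|J_t|\le1$. Since $f_t(x)^2\le8f_t(o(x))^2+8\min\{r(x)^2,\Lambda_t\}^2$, Lemma 3 and (2) give

$$\sum_{t<N}\lambda_tI_t\le C(Y_*+V)\le C(B_N+V).\tag{8}$$

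Let $\eta\in(0,1]$. For $y\in[0,1]$ and $\zeta\ge0$ we have $\zeta y\le\eta y^{3/2}+\eta^{-2}\min\{\zeta,\zeta^3\}$, as one sees by comparing $\zeta$ with $\eta\sqrt y$. Taking $y=f_t(o_j)/\Lambda_t$ gives

$$\sum_{t<N}\sum_j\frac{p_j\zeta_{j,t}f_t(o_j)}{t}\le\eta Y_*+\eta^{-2}\sum_{t<N}\lambda_t\xi_t.\tag{9}$$

For $t<\sigma_Q$ we also have $\hat P_tf_t\le\Phi_t/|W_t|\le2A_{q(t)}$.

Suppose that $\mathcal E$ holds and $\sigma_Q<\infty$, and let $N=\sigma_q$. Insert Lemma 5, with $\beta=\eta/h^2$, into Lemma 2. Using (8), (9) and Lemma 3, we obtain

$$\begin{aligned}\frac{A_q}6+2E_N\le{}&\sum_{t<N}\lambda_t(J_t-\eta I_t)+C\eta E_N+\frac C{\eta^2}\sum_{t<N}\lambda_t\xi_t\\&+C\sum_{t<N}A_{q(t)}\frac{\alpha_t+\bar\gamma_t}{t}+\frac{CF}{\eta},\end{aligned}$$

where

$$F=hV+\sum_t\frac{\theta_tZ_t}{t^2}+h^2\sum_t\frac{(\bar P_t+\hat P_t)\nu_t}{t}.$$

Fix $\eta$, depending only on $\Gamma$, so that $C\eta\le2$. The terms in $E_N$ can then be dropped.

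Divide by $A_q$ and sum over $q=1,\dots,Q$. A date $t<\sigma_Q$ appears in the inequalities with $q\ge q(t)$. Let $w_t=\sum_{q=q(t)}^Q2^{q(t)-q}$, which lies in $[1,2]$. With (5), we get

$$\frac Q6\le\frac8\ell\sum_{t<\sigma_Q}w_t(J_t-\eta I_t)+\frac C\ell\sum_t\xi_t+C+\frac{CF}{A_0}.\tag{10}$$

We bound the three random terms in turn.

First, $s=\eta w_t/2$ is known at date $t$ and is at most $\eta$. The conditional mean of $e^{sJ_t}$ is at most $1+s^2I_t\le e^{s\eta I_t}$. So $\exp\big(\frac\eta2\sum_{t<N}w_t(J_t-\eta I_t)\big)$ is a nonnegative supermartingale in $N$. By the maximal inequality, with probability at least $1-\delta/4$ the first sum in (10) is at most $(2/\eta)\log(4/\delta)$.

Second, by (3) and Markov's inequality, with probability at least $1-\delta/4$ the second term in (10) is at most $C/(\varepsilon\delta)$.

Third, (2), (5) and Lemma 4 give $\mathbb EF\le Ch^3V+C\bar\lambda n\alpha_0$. Hence

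$$\frac{\mathbb EF}{A_0}\le\frac C{K_0}+\frac{C\,2^Q\alpha_0}{\varepsilon}.$$

If the first two bounds hold and $F\le A_0$, then (10) gives $Q\le C_1/(\varepsilon\delta)$, where $C_1$ depends only on $\Gamma$. Choose $Q$ larger than this. Then choose $\alpha_0$ so small and $K_0$ so large that $\mathbb P(F>A_0)\le\delta/4$ and $\mathbb P(\mathcal E^c)\le\delta/4$. Outside four events, each of probability at most $\delta/4$, it is impossible that $\sigma_Q<\infty$. ∎

**Proof of Proposition 1:** Making greedy mergers erase a cube one coordinate at a time is an idea of Großwendt, Röglin and Schmidt (2019). Here the mergers are forced by rare arrivals.

Take the $n=4^d$ types of Example 3, and call them *ordinary*. Add $n-2^d$ *exceptional* types. Each has probability $n^{-6}$, and possesses $n^8$ attributes of its own and no others. The ordinary types share the remaining probability equally, with $\bar p\ge1/(2n)$ each. Sorting the ordinary types by traits and keeping each exceptional type apart shows that $V_n(P)\le2d$. There are more than $n$ types, so $V_n(P)>0$.

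With probability tending to one, the following all hold.

- No exceptional type appears by date $n^4$.
- Every exceptional type appears by date $n^7$.
- At every date $t\ge n^4$, the count of each ordinary type is within a factor $1\pm1/n$ of $\bar pt$.

The last follows by summing the Chernoff bound $2e^{-t/(6n^3)}$ over dates and types. Assume all three.

A *block of level $i$* is the set of types with a given town and given values of traits $i+1,\dots,d$. We claim that from date $n^4$ on, each category consists of all past objects of one exceptional type or of one block, and that the levels of the blocks differ by at most one. This holds at date $n^4$, when exactly $n$ types have been seen and the variation is zero. While it holds, squared distances computed from the prototypes of blocks differ by $O(d^2/n)$ from those computed with equal counts.

Suppose an ordinary object arrives, and its block has level $i$. Joining that block costs $\frac14\sum_{j\le i}(d+j)+o(1)$. Any other block has level at least $i-1$ and disagrees with the object in its town or in a fixed trait. So joining it costs at least $(d+1)-d/2-o(1)$ more. All other mergers cost at least $n^3/8$. The object therefore joins its own block. A repeated exceptional object joins its own category at no cost.

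Suppose a new exceptional type arrives, necessarily at a date $t\le n^7$. Any merger involving an exceptional type costs at least $n^8/2$, while merging two blocks costs $O(n^7d^2)$. So two blocks merge.

Let $i-1$ be the lowest level present. More than $2^d$ blocks remain, so $i\le d$. The blocks of level $i-1$ come in pairs that differ only in trait $i$, and merging such a pair costs $2^{i-2}\bar pt\,(d+i+o(1))$. Any other two blocks differ in their town or in a trait $j>i$, and merging them costs at least $2^{i-2}\bar pt\,(d+i+1-o(1))$. So a pair of the first kind merges, and the claim is preserved.

After all $n-2^d$ such mergers, the blocks are the towns. By the strong law of large numbers,

$$\frac{\Phi_t}t\to n\bar p\cdot\frac14\sum_{i\le d}(d+i)\ge\frac{d^2}4\ge\frac{\log_2n}{16}V_n(P).$$

The same comparison of pairs of blocks, with equal counts, proves the statement about batch merging in Example 3. ∎

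**Proof of Corollary 1:** By the strong law for independent bounded variables, the frequency of each type $x$ almost surely has limit inferior at least $e^{-\Gamma}P(x)$. Also, $\Phi_t\ge\sum_{s\le t}D_t(X_s)^2$, and $D_t^2\le m$ on the cube. So $\limsup_tPD_t^2\le e^\Gamma\limsup_t\Phi_t/t$. The error on a group of share $p$ is at most $PD_t^2/p$, and Theorem 1(a) applies. ∎

**Proof of Theorem 2:** Code group membership $2b+3$ times, and add skill and $b$ incidental attributes. Within each group, the two types with no incidental attributes have probability $(1-\pi)/2$ each. Another $n-3$ types, the same for both groups, share probability $\pi$ equally. Skill then has variance at least $(1-\pi^2)/4\ge3/16$. Using the four common types as prototypes gives $V_4(P)\le b\pi$.

(i) With probability tending to one as $T_0\to\infty$, each of the $n-1$ majority types is seen at least $2b+3$ times by date $T_0$. After the first minority arrival, exactly $n$ types have been seen and the variation is zero. So each majority type has one category, and the minority object has the other.

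This structure is never disturbed. A majority arrival joins its own type, which is the only costless merger. A minority arrival can join the minority category at a cost of at most $b+1$. Merging two majority categories costs at least $(2b+3)/2$, because of their counts. Any merger across groups also costs at least $(2b+3)/2$, because of the membership attributes. So the arrival joins the minority category.

The prototype of that category is the nearest one for every minority type. All minority objects thus receive the same prediction of skill, and the error on the minority is at least the variance of skill.

(ii) The history is $\log(p/p_0)$-representative. Apply Corollary 1 with $k=4$ and $\varepsilon=1/5$. ∎
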